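\documentclass[10pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mathpazo}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Div}{div}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Self-concordant Schr\"odinger operators:\\ the spectral gap by completing the square}
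\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
A self-concordant function $f$ on a bounded convex domain in $\R^n$ defines a Riemannian metric, a Laplace--Beltrami operator $L$, and a Schr\"odinger operator $-\frac12L+\gamma^2f$.
Gribling, Apers, Nieuwboer and Walter proved that this operator has spectral gap at least $\gamma/2$ once $\gamma\geq c(n\log n)^5$, however badly $f$ is conditioned.
We give a short proof of their theorem.
We complete a square in the energy, in such a way that the potential cancels exactly, and apply the Brascamp--Lieb variance inequality to that square.
No harmonic approximation, partition of unity or Gaussian tail bound is needed.
The argument also weakens the hypothesis to $\gamma\geq(24n)^3$.
\end{abstract}

\section{Introduction}

The operator
\[
  \cH=-\frac12L+\gamma^2f,
\]
where $f$ is a self-concordant function on a bounded open convex set $M\subseteq\R^n$ and $L$ is the Laplace--Beltrami operator of the Hessian metric of $f$, was introduced by Gribling, Apers, Nieuwboer and Walter~\cite{GANW25} as the Hamiltonian of a quantum interior point method.
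The cost of that method is governed by the \emph{spectral gap} $\gap(\cH)=\lambda_1-\lambda_0$ between the two lowest eigenvalues.
Their main theorem~\cite[Thm.~4.1]{GANW25} says that, for a universal constant $c$,
\begin{equation}\label{eq:GANW}
  \gamma\geq c\,(n\log n)^5\quad\Longrightarrow\quad\gap(\cH)\geq\gamma/2.
\end{equation}
No condition number of $f$ appears here, in contrast to their companion bound for the Euclidean Laplacian, which we do not revisit.

Their proof is a quantitative semiclassical analysis.
It localizes $\cH$ near the minimizer of $f$ with smooth bump functions and the IMS formula.
It then compares the inner product, the kinetic term and the potential with those of a flat harmonic oscillator, and estimates the energy of a truncated Gaussian with the Hanson--Wright inequality.
In this note we replace these steps by one integration by parts and one classical variance inequality, and obtain the following statement.

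\begin{theorem}[Spectral gap of $-\frac12L+\gamma^2f$]\label{thm:main}
Let $f$ be a self-concordant function on a bounded open convex set $M\subseteq\R^n$. For every $\gamma>0$,
\[
  \gap(\cH)\geq\gamma-12\,n\,\gamma^{2/3}.
\]
In particular, $\gap(\cH)\geq\gamma/2$ whenever $\gamma\geq(24n)^3$.
\end{theorem}

Since $(n\log n)^5\geq n^3/2$ for $n\geq2$, this contains \eqref{eq:GANW} with $c=2\cdot24^3$.\footnote{For $n=1$ the factor $\log n$ in \eqref{eq:GANW} has to be read as a positive constant, and Theorem~\ref{thm:main} covers this case too. Some lower bound on $\gamma$ is necessary: $f(x)=-\log(1-x^2)$ is $1$-Lipschitz in arclength $t\in\R$, so comparison with $-\frac12\partial_t^2+\gamma^2\abs t$ gives $\gap(\cH)=O(\gamma^{4/3})$.}
We outline the argument in Section~\ref{sec:overview}, raise two questions in Section~\ref{sec:open}, and attribute the ingredients in Section~\ref{sec:related}.

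\subsection{Technical overview}\label{sec:overview}

Normalize $\min f=0$ and put $\rho=\sqrt{2f}$. The energy of a state $u$ is then $\frac12\norm{\nabla u}^2+\frac12\gamma^2\norm{\rho u}^2$.

\paragraph{Completing the square.}
Let $N=\nabla f/\abs{\nabla f}$ be the unit normal to the level sets of $f$, and let $Au=\nabla u+\gamma\rho uN$.
Because $N$ has length one, $\frac12\norm{Au}^2$ differs from the energy only by a cross term, which involves the divergence of $\rho N$.
Self-concordance implies that this divergence is within $2n\rho$ of $n$ on the \emph{whole} domain.
Hence a state of low energy has energy close to $\gamma n/2+\frac12\norm{Au}^2$.

\paragraph{The Gibbs state.}
Let $\psi$ be the positive state whose position distribution is proportional to $e^{-2\gamma f}dx$.
Then $Au$ is close to $\psi\nabla(u/\psi)$.
The latter vanishes for $u=\psi$, so $\lambda_0$ is at most about $\gamma n/2$.
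Its squared norm is also exactly the Dirichlet form in the Brascamp--Lieb inequality, because the metric is the Hessian of $f$.
Applied on a sublevel set of $f$, that inequality shows that $\lambda_1$ is at least about $\gamma n/2+\gamma$.

\subsection{Open questions}\label{sec:open}

\paragraph{Dependence on the dimension.}
The exponent $3$ comes from a single place, the pointwise bound on the divergence of $\rho N$.
Only the difference between the averages of this divergence in two low-energy states matters for the gap. Can this be used to lower the exponent?

\paragraph{Path-following with Gibbs states.}
The algorithm of \cite{GANW25} is analyzed by approximating ground states by Gaussians.
Corollary~\ref{cor:overlap} approximates them by Gibbs states instead. Does this lead to a simpler analysis, or to fewer steps?

\subsection{Related work}\label{sec:related}

\paragraph{Semiclassical analysis.}
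The proof in \cite{GANW25}, which builds on Simon's work~\cite{Sim83}, is the only earlier proof of \eqref{eq:GANW} that we know of.
We keep its outline of bounding $\lambda_1$ and $\lambda_0$ separately by the variational principle.
Dimension-explicit semiclassical estimates in the Euclidean setting also appear in \cite[Sec.~6.1]{HOA25}, and the simulation of Riemannian Schr\"odinger operators is studied in~\cite{HWO26}.

\paragraph{Witten Laplacian and Brascamp--Lieb inequality.}
Expanding $\norm{\nabla u+uX}^2$ for a vector field $X$ is a classical device, familiar from ladder operators, Hardy's inequality and the Witten Laplacian~\cite{Wit82}; see e.g.~\cite{Pag13}.
The Brascamp--Lieb inequality~\cite{BL76} was used in \cite{CLL20} to show that the Newton--Langevin diffusion converges at a rate free of condition numbers.
The question whether such global inequalities can be used for $\cH$ is due to \cite[Sec.~1.3]{GANW25}.
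What we add is the choice $X=\gamma\rho N$, which links $\cH$ to that diffusion.

\paragraph{Convexity estimates.}
Lemma~\ref{lem:sc} repackages standard facts about self-concordant functions~\cite{Nes18,NT02}, and the dilation argument in Section~\ref{sec:upper} is a standard one for log-concave measures. We include their proofs.

\section{Preliminaries}

\subsection{Self-concordance}

Let $M\subseteq\R^n$ be bounded, open and convex, and let $f\colon M\to\R$ have positive definite Hessian $g_x=D^2f_x$.
As in \cite[Sec.~4.2]{GANW25}, we take $f$ to be smooth (see Remark~\ref{rem:C2} for the $C^2$ case).
Write $\abs v_x=\sqrt{g_x[v,v]}$.

\begin{definition}[Self-concordance~\cite{Ren01}]\label{def:sc}
The function $f$ is \emph{self-concordant} if, whenever $x\in M$ and $r=\abs{y-x}_x<1$, we have $y\in M$ and $(1-r)\abs v_x\leq\abs v_y\leq\abs v_x/(1-r)$ for all $v\in\R^n$.
\end{definition}

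Taking $y=x+tw$ and letting $t\downarrow0$ gives
\begin{equation}\label{eq:third}
  \abs{D^3f_x[w,v,v]}\leq2\,\abs w_x\abs v_x^2 .
\end{equation}
Such a function tends to infinity at $\partial M$~\cite[Thm.~2.2.9]{Ren01}.
So its sublevel sets are compact, and it has a unique minimizer, which is its only critical point.
We translate and add a constant so that the minimizer is $0$ and $f(0)=0$. This does not change the gap.

\subsection{Riemannian geometry}

The symbols $\abs\cdot$, $\nabla$, $\Div$ and $\Hess$ refer to the metric $g$, while $D$ denotes ordinary derivatives.
Thus $L=\Div\nabla$ and $d\vol=\sqrt{\det g}\,dx$.
We use the two functions
\[
  \rho=\sqrt{2f}\qquad\text{and}\qquad\nu=\abs{\nabla f}.
\]
The second is the Newton decrement. For a quadratic function they coincide.

\begin{lemma}[Pointwise bounds]\label{lem:sc}
At every point $x\in M\setminus\{0\}$:
\begin{enumerate}
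\item[(a)] $\abs{\nabla\log\det g}\leq2n$;
\item[(b)] $\abs{\Hess f[v,v]-1}\leq\nu$ for every unit vector $v$;
\item[(c)] $\abs{\nu/\rho-1}\leq\rho$ and $\abs{\rho/\nu-1}\leq\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D(\log\det g)[w]=\sum_iD^3f[w,e_i,e_i]$ for a $g$-orthonormal basis $(e_i)$.
The Christoffel symbols are $\Gamma_{ij}^k=\frac12\sum_lg^{kl}\partial_i\partial_j\partial_lf$, so $\Hess f[v,v]=\abs v^2-\frac12D^3f[\nabla f,v,v]$.
Thus (a) and (b) follow from \eqref{eq:third}.

For (c), let $\abs v_x=1$ and $\phi(t)=f(x+tv)$.
By \eqref{eq:third}, the function $(\phi'')^{-1/2}$ is $1$-Lipschitz, and it equals $1$ at $t=0$.
Integrating twice gives, with $\omega(t)=t-\log(1+t)$,
\[
  \omega(t)\leq\phi(t)-f(x)-t\phi'(0)\leq\omega(-t).
\]
The left inequality holds for all $t\geq0$ with $x+tv\in M$, and the right one for $0\leq t<1$.
In the right one take $v=-\nabla f/\nu$ and $t=\nu/(1+\nu)$. Since $\phi\geq0$, we get $f(x)\geq\nu t-\omega(-t)=\omega(\nu)$.
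In the left one take $x+tv=0$. If $\nu<1$, we get $f(x)\leq\sup_{t\geq0}(\nu t-\omega(t))=\omega(-\nu)$.
As $\omega(\pm\nu)=\int_0^\nu\frac{t\,dt}{1\pm t}$, these bounds imply
\[
  (1-\nu)\rho^2\leq\nu^2\leq(1+\nu)\rho^2,
\]
where the first inequality is trivial for $\nu\geq1$.
Hence $\abs{\nu-\rho}\leq\nu\rho^2/(\nu+\rho)\leq\rho\min\{\nu,\rho\}$.
\end{proof}

\subsection{Schr\"odinger operator and variational principle}

Let $\norm\cdot$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of real $L^2(M;\vol)$, for functions or vector fields.
The operator $\cH$ is the Friedrichs extension of $-\frac12L+\gamma^2f$ from $C_c^\infty(M)$. Its quadratic form is
\[
  Q(u)=\frac12\norm{\nabla u}^2+\frac{\gamma^2}2\norm{\rho u}^2,
\]
and its form domain $\cD$ is the closure of $C_c^\infty(M)$ in the norm $(Q(u)+\norm u^2)^{1/2}$.
By the min-max principle~\cite[Sec.~4.5]{Dav95},
\begin{equation}\label{eq:minmax}
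  \lambda_0=\inf_{u\in\cD,\ \norm u=1}Q(u),
  \qquad
  \lambda_1=\inf_{\substack{U\subseteq C_c^\infty(M)\\ \dim U=2}}\ \max_{u\in U,\ \norm u=1}Q(u).
\end{equation}
The spectrum of $\cH$ is discrete, but we do not need this.
Once the numbers in \eqref{eq:minmax} satisfy $\lambda_0<\lambda_1$, the min-max principle shows that $\lambda_0$ is a simple eigenvalue and that the rest of the spectrum lies in $[\lambda_1,\infty)$.

\subsection{Brascamp--Lieb inequality}

We use the following classical inequality, which holds without any self-concordance.
For quadratic $V$ it is the Gaussian Poincar\'e inequality, so it plays the part that the gap of the harmonic oscillator plays in \cite{GANW25}.

\begin{theorem}[{Brascamp--Lieb~\cite{BL76}; for domains see \cite[Thm.~1.2(1)]{KM17}}]\label{thm:BL}
Let $K\subseteq\R^n$ be a convex body with $C^2$ boundary, and let $V\in C^2(K)$ have positive definite Hessian.
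If $v\in C^1(K)$ and $\int_Kv\,e^{-V}dx=0$, then
\[
  \int_Kv^2\,e^{-V}dx\leq\int_K(Dv)^T(D^2V)^{-1}(Dv)\,e^{-V}dx .
\]
\end{theorem}

\section{The spectral gap}

\subsection{Completing the square}

On $M\setminus\{0\}$ let $N=\nabla f/\nu$, and for $u\in\cD$ define the vector field
\[
  Au=\nabla u+\gamma\rho\,uN .
\]

\begin{proposition}[Factorization]\label{prop:square}
Every $u\in\cD$ with $\norm u=1$ satisfies
\[
  \abs*{\,Q(u)-\frac{\gamma n}2-\frac12\norm{Au}^2}\leq\gamma n\,\norm{\rho u}.
\]
\end{proposition}

\begin{proof}
At a point $x\neq0$, extend $N$ to an orthonormal basis $N,e_2,\dots,e_n$.
The derivatives of $\rho$ and $\nu$ in the direction $N$ are $\nu/\rho$ and $\Hess f[N,N]$. Therefore
\[
  \Div(\rho N)=\frac\nu\rho+\frac\rho\nu\bigl(Lf-\Hess f[N,N]\bigr)=\frac\nu\rho+\sum_{i=2}^n\frac\rho\nu\Hess f[e_i,e_i].
\]
By Lemma~\ref{lem:sc}(b) and (c), each of the $n$ terms on the right is within $2\rho$ of $1$. So $\abs{\Div(\rho N)-n}\leq2n\rho$.

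By density we may assume $u\in C_c^\infty(M)$. Expanding the square and integrating by parts,
\[
  \frac12\norm{Au}^2=Q(u)+\frac\gamma2\int_Mg[\nabla(u^2),\rho N]\,d\vol=Q(u)-\frac\gamma2\int_Mu^2\Div(\rho N)\,d\vol .
\]
The origin contributes no boundary term, since $\abs{\rho N}\to0$ there.
The claim follows from $\int_M\rho u^2\,d\vol\leq\norm{\rho u}$.
\end{proof}

Next we define the Gibbs measure $\mu$ and the Gibbs state $\psi$ by
\[
  d\mu=Z^{-1}e^{-2\gamma f}dx,\qquad\psi=Z^{-1/2}e^{-\gamma f}(\det g)^{-1/4},\qquad Z=\int_Me^{-2\gamma f}dx,
\]
so that $\psi^2\,d\vol=d\mu$ and $\norm\psi=1$.
We have $\psi\nabla(u/\psi)=\nabla u+\gamma\nu\,uN+\frac14u\nabla\log\det g$.
Lemma~\ref{lem:sc}(a) and (c) therefore give the pointwise bound
\begin{equation}\label{eq:compare}
  \abs{Au-\psi\nabla(u/\psi)}\leq\Bigl(\gamma\rho^2+\frac n2\Bigr)\abs u .
\end{equation}
From now on we write $\eps=n\gamma^{-1/3}$, so that $n^2\leq n^3=\eps^3\gamma$.

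\subsection{Lower bound on \texorpdfstring{$\lambda_1$}{lambda1}}

\begin{proposition}\label{prop:lower}
If $\eps\leq1/12$, then $\lambda_1\geq\gamma\,(n/2+1-11\eps)$.
\end{proposition}

\begin{proof}
Let $K=\{\rho\leq\eps/\sqrt n\}$. It is a sublevel set of $f$, hence a convex body with smooth boundary.
Every two-dimensional subspace of $C_c^\infty(M)$ contains a function $u$ with $\norm u=1$ and $\int_Ku\psi\,d\vol=0$.
By \eqref{eq:minmax} it suffices to bound $Q(u)$ from below for such $u$.
We may assume $Q(u)\leq3\gamma n/2$, as otherwise we are done.
Then $\norm{\rho u}^2\leq3n/\gamma$.
The error in Proposition~\ref{prop:square} is thus at most $\sqrt{3\eps^3}\,\gamma\leq\eps\gamma$, and
\begin{equation}\label{eq:lowenergy}
  Q(u)\geq\frac{\gamma n}2+\frac12\norm{Au}^2-\eps\gamma .
\end{equation}
The same bound on $\norm{\rho u}$ gives, by the definition of $K$,
\[
  \norm{1_Ku}\geq\norm{1_Ku}^2\geq1-\frac n{\eps^2}\norm{\rho u}^2\geq1-3\eps,
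  \qquad
  \gamma\norm{1_K\rho^2u}\leq\frac{\gamma\eps}{\sqrt n}\norm{\rho u}\leq\eps\sqrt{3\gamma}.
\]
Now apply Theorem~\ref{thm:BL} with $V=2\gamma f$ and $v=u/\psi$.
Here $\int_Kv\,d\mu=0$ and $D^2V=2\gamma g$, so it reads
\[
  \norm{1_K\psi\nabla(u/\psi)}^2\geq2\gamma\,\norm{1_Ku}^2 .
\]
By \eqref{eq:compare}, the triangle inequality and $n\leq\eps\sqrt\gamma$,
\[
  \norm{Au}\geq\norm{1_KAu}\geq\sqrt{2\gamma}\,(1-3\eps)-\eps\sqrt{3\gamma}-\frac n2\geq\sqrt{2\gamma}\,(1-5\eps).
\]
Hence $\frac12\norm{Au}^2\geq\gamma(1-10\eps)$, and \eqref{eq:lowenergy} finishes the proof.
\end{proof}

\subsection{Upper bound on \texorpdfstring{$\lambda_0$}{lambda0}}\label{sec:upper}

\begin{proposition}\label{prop:upper}
If $\eps\leq1/12$, then $\lambda_0\leq Q(\psi)\leq\gamma\,(n/2+\eps)$.
\end{proposition}

\begin{proof}
Convexity gives $2f(x/2)\leq f(x)$, so $\int_Me^{-\gamma f(x)}dx\leq\int_Me^{-2\gamma f(x/2)}dx\leq2^nZ$.
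In other words, $\E_\mu e^{\gamma f}\leq2^n$, and so $\E_\mu e^{\gamma f/n}\leq2$ by Jensen's inequality.
Since $1+t^2\leq e^t$ for $t\geq0$, we obtain $\E_\mu(\gamma f)^2\leq n^2$. Thus
\[
  \norm{\rho\psi}^2\leq\norm{\rho^2\psi}\leq2n/\gamma .
\]
In particular $\psi\in\cD$.
Indeed, the functions $Z^{-1/2}(e^{-\gamma f}-t)_+(\det g)^{-1/4}$ with $t>0$ are Lipschitz and compactly supported, so they lie in $\cD$.
By Lemma~\ref{lem:sc} their gradients are bounded by $(\gamma\rho+\gamma\rho^2+n/2)\psi\in L^2$, so they converge to $\psi$ in the form norm as $t\downarrow0$ by dominated convergence.

For $u=\psi$, inequality \eqref{eq:compare} gives $\norm{A\psi}\leq2n+n/2$. By Proposition~\ref{prop:square},
\[
  Q(\psi)-\frac{\gamma n}2\leq\frac{25}8n^2+\sqrt{2\gamma n^3}\leq\Bigl(\frac{25}8\eps^2+\sqrt{2\eps}\Bigr)\eps\gamma\leq\eps\gamma .\qedhere
\]
\end{proof}

\subsection{A lower bound on the spectral gap}

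\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is $\lambda_1-\lambda_0\geq\gamma(1-12\eps)$.
It is trivial for $\eps>1/12$, and otherwise it follows from Propositions~\ref{prop:lower} and~\ref{prop:upper}.
The condition $\gamma\geq(24n)^3$ means $\eps\leq1/24$.
\end{proof}

The same estimates locate the ground state, as \cite[Cor.~4.12]{GANW25} does with a truncated Gaussian in place of $\psi$.

\begin{corollary}[Ground state overlap]\label{cor:overlap}
If $\gamma\geq(24n)^3$, then the normalized ground state $u_0$ of $\cH$ satisfies $\langle u_0,\psi\rangle^2\geq1-4n\gamma^{-1/3}$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:lowenergy} holds for every unit vector in $\cD$ of energy at most $3\gamma n/2$. Applied to $u_0$, it gives $\lambda_0\geq\gamma(n/2-\eps)$.
By the spectral theorem, $\frac\gamma2\bigl(1-\langle u_0,\psi\rangle^2\bigr)\leq Q(\psi)-\lambda_0\leq2\eps\gamma$.
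\end{proof}

\begin{remark}[Regularity]\label{rem:C2}
The proof also applies when $f$ is only $C^2$ and $\cH$ is defined by the form $Q$.
Definition~\ref{def:sc} makes $g$ locally Lipschitz, so \eqref{eq:third}, Lemma~\ref{lem:sc} and the formula for $\Div(\rho N)$ hold almost everywhere, which suffices for the integration by parts.
The function $u/\psi$ is then Lipschitz near $K$, and Theorem~\ref{thm:BL} extends to it by mollification.
\end{remark}

\begin{thebibliography}{GANW25}

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
\newblock On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\newblock {\em Journal of Functional Analysis}, 22(4):366--389, 1976.

\bibitem[CLL+20]{CLL20}
S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, P.~Rigollet, and A.~Stromme.
\newblock Exponential ergodicity of mirror-Langevin diffusions.
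\newblock In {\em Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Dav95]{Dav95}
E.~B. Davies.
\newblock {\em Spectral Theory and Differential Operators}.
\newblock Cambridge University Press, 1995.

\bibitem[GANW25]{GANW25}
S.~Gribling, S.~Apers, H.~Nieuwboer, and M.~Walter.
\newblock Self-concordant Schr\"odinger operators: spectral gaps and optimization without condition numbers, 2025.
\newblock arXiv:2510.06115.

\bibitem[HOA+25]{HOA25}
D.~Herman, G.~Ozgul, A.~Apte, J.~L. Kim, A.~Prakash, J.~Shen, and S.~Chakrabarti.
\newblock Mechanisms for quantum advantage in global optimization of nonconvex functions, 2025.
\newblock arXiv:2510.03385.

\bibitem[HWO+26]{HWO26}
D.~Herman, J.~Watkins, G.~Ozgul, J.~Shen, B.~Augustino, J.~L. Kim, and S.~Chakrabarti.
\newblock Quantum simulation on Riemannian manifolds, 2026.
\newblock arXiv:2610.03673.

\bibitem[KM17]{KM17}
A.~V. Kolesnikov and E.~Milman.
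\newblock Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary.
\newblock {\em Journal of Geometric Analysis}, 27(2):1680--1702, 2017.
\newblock arXiv:1310.2526.

\bibitem[Nes18]{Nes18}
Yu.~Nesterov.
\newblock {\em Lectures on Convex Optimization}.
\newblock Springer, 2nd edition, 2018.

\bibitem[NT02]{NT02}
Yu.~Nesterov and M.~J. Todd.
\newblock On the Riemannian geometry defined by self-concordant barriers and interior-point methods.
\newblock {\em Foundations of Computational Mathematics}, 2:333--361, 2002.

\bibitem[Pag13]{Pag13}
K.~Pagani.
\newblock On the equation $\nabla\phi+\phi X=0$ and its relation to Schr\"odinger ground states, 2013.
\newblock arXiv:1305.2639.

\bibitem[Ren01]{Ren01}
J.~Renegar.
\newblock {\em A Mathematical View of Interior-Point Methods in Convex Optimization}.
\newblock SIAM, 2001.

\bibitem[Sim83]{Sim83}
B.~Simon.
\newblock Semiclassical analysis of low lying eigenvalues. I. Non-degenerate minima: asymptotic expansions.
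\newblock {\em Annales de l'I.H.P. Physique th\'eorique}, 38(3):295--308, 1983.

\bibitem[Wit82]{Wit82}
E.~Witten.
\newblock Supersymmetry and Morse theory.
\newblock {\em Journal of Differential Geometry}, 17(4):661--692, 1982.

\end{thebibliography}

\end{document}
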